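\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\re}{Re}

\title{A Critical Kernel Width for Densely Defined Liouville Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator theory behind the occupation kernel method requires the Liouville operator of a dynamical system to be densely defined over a reproducing kernel Hilbert space (RKHS). This manuscript determines which systems meet that requirement, in every dimension and at every kernel width except at most one. The result covers the Gaussian, exponential dot product and inverse multiquadric kernels, and all real translation invariant kernels with a positive log-concave spectral density. Each vector field has a critical width, possibly zero or infinite, such that the domain is dense on one side of it and not dense on the other. This width is determined by averages of the complexified speed along analytic loops. The same theorem holds for every finite family of linear differential operators. At the critical width itself, an example for the exponential dot product kernel shows that the speed does not decide density. For Sobolev kernels of order $s>n/2+1$ on $\R^n$, a locally Lipschitz field has a densely defined Liouville operator exactly when its local flow is locally bounded in the Sobolev norm of order $s$.
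\end{abstract}

\section{Introduction}

A dynamical system $\dot x=f(x)$ on $\R^n$ acts on observables through its Liouville operator, $A_fg=\nabla g\cdot f$. The occupation kernel method of Rosenfeld, Russo, Kamalapurkar and Johnson \cite{RRKJ} realizes this operator over an RKHS $H$, with domain $\D(A_f)=\{g\in H: \nabla g\cdot f\in H\}$, and recovers $f$ from the action of $A_f^*$ on trajectories. The adjoint exists only when $\D(A_f)$ is dense. Density is also a hypothesis in Liouville dynamic mode decomposition \cite{DMD} and in the spectral analysis of Koopman generators in \cite{IHIK}.

Which systems satisfy it? It is shown in \cite{RRKJ} that polynomial fields do for the exponential dot product kernel, and that real analyticity is necessary for that kernel and for the Gaussian. The authors suggest that finding necessary and sufficient conditions may be intractable in many cases, since for many RKHSs the densely defined multiplication operators are themselves unclassified.

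Densely defined multiplication operators have been described for the Hardy space, where they form the Smirnov class \cite{Sarason}, and for a Sobolev space \cite{Rosenfeld}. They are studied over complete Pick spaces in \cite{JM}. Those spaces have many bounded multipliers, whereas the Gaussian and exponential dot product spaces have only constant ones. Over the Fock space in one variable, Rochberg and Weaver \cite{RW} gave examples of multiplication operators with unusual domains, and Hai and Putinar \cite{HP} restated density for differential operators as a closability condition. The work closest to the present question is that of Russo and Rosenfeld \cite{RR}. For Liouville operators over the Hardy space of the disc, they prove a sufficient condition and a different necessary condition. We know of no earlier necessary and sufficient condition on the symbol for the kernels of \cite{RRKJ}.

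For those two kernels the answer is as follows. A \emph{loop} is a map $\gamma$ into $\C^n$ that is holomorphic near the closed unit disc and satisfies $\gamma(0)=0$. Write $\langle\psi\rangle_\gamma=\frac1{2\pi}\int_0^{2\pi}\psi(\gamma(e^{it}))\,dt$ for the occupation average of a function $\psi$ along $\gamma$. If $f$ extends to an entire map, set
\begin{equation}\label{eq:tau}
\tau(f)=\limsup_{\langle|z|^2\rangle_\gamma\to\infty}\frac{\langle\log(1+|f|^2)\rangle_\gamma}{\langle|z|^2\rangle_\gamma},
\end{equation}
and otherwise set $\tau(f)=\infty$. Theorem \ref{thm:gauss} gives
\[
\begin{array}{lcc}
\text{kernel} & A_f\text{ is densely defined if} & A_f\text{ is not densely defined if}\\[2pt] \hline
\rule{0pt}{14pt}K_E(x,x')=\exp(\mu\, x\cdot x') & \mu>\tau(f) & \mu<\tau(f)\\[2pt]
K_G(x,x')=\exp(-|x-x'|^2/\mu) & \mu<2/\tau(f) & \mu>2/\tau(f).
\end{array}
\]

The results of the manuscript are the following.
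\begin{itemize}
\item For the analytic translation invariant kernels of Assumption \ref{ass:kernel}, the finite families of linear differential operators with a common dense domain are characterized at all widths except at most one (Theorem \ref{thm:main}). Multiplication operators are included.
\item The number $\tau(f)$ is shown to be comparable to the type of $f$ at order two, and it is computed for Gaussian networks. For $K_E$ and $K_G$, the symbols of densely defined Liouville operators are not closed under addition (Section \ref{sec:gauss}).
\item For these kernels and away from the critical width, the common domain assumption \cite[Assumption 1]{RRKJ} holds exactly when the models in the dictionary's span are densely defined. When it fails, almost none of them is (Theorem \ref{thm:generic}).
\item The exceptional width cannot be removed from any criterion based on $|f|$. For $K_E$ on $\R^3$, exchanging two components of a field can destroy density at that width (Theorem \ref{thm:endpoint}).
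\item For Sobolev kernels of order $s>n/2+1$ and locally Lipschitz fields, a characterization with no exceptional case is obtained (Theorem \ref{thm:sobolev}).
\end{itemize}

Several of the tools are classical. The passage between quotient representations, plurisubharmonic minorants and averages over discs rests on theorems of H\"ormander and Bombieri \cite{Hormander} and of Poletsky \cite{Poletsky}. Such equivalences are familiar in the theory of entire functions; see \cite{Khabibullin}. The use of Wronskians to obtain growth estimates goes back to Cartan \cite{Cartan}, and the Sobolev theorem adapts an averaging argument of Hart \cite{Hart}. The main new step is the equivalence of the function theoretic conditions with density of the domain.

Section \ref{sec:problem} states the problem, and Section \ref{sec:prelim} collects preliminaries. The main theorem is proved in Section \ref{sec:main} and applied in Sections \ref{sec:gauss} and \ref{sec:common}. Section \ref{sec:endpoint} concerns the critical width, and Section \ref{sec:sobolev} concerns Sobolev kernels. The scope of the results is discussed in Section \ref{sec:discussion}.

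\section{Problem Formulation}\label{sec:problem}

Let $X\subset\R^n$ have nonempty interior; it may be compact or all of $\R^n$. Until Section \ref{sec:sobolev}, every RKHS $H$ consists of real analytic functions on $\R^n$. Restriction to $X$ is then injective, and it identifies $H$ with the RKHS of the same kernel over $X$. Scalars are complex. For operators with real coefficients this changes nothing, since the complex domain is the complexification of the real one.

Consider finitely many operators
\begin{equation}\label{eq:L}
L_j=\sum_{|\beta|\le m}a_{j,\beta}\,\partial^\beta,\qquad j=1,\dots,M,
\end{equation}
whose coefficients are arbitrary functions on $X$. Their \emph{common domain} is the set of $g\in H$ such that each $L_jg$ agrees on $X$ with a member of $H$. Let $a=(a_{j,\beta})$ be the vector of all the coefficients, let $|a|$ be its Euclidean norm, and put
\[
v_a=\tfrac12\log(1+|a|^2).
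\]
The problem is to decide from $a$ whether the common domain is dense. For one Liouville operator, $a=f$. For a dictionary of vector fields, $a=(Y_1,\dots,Y_M)$. The case $m=2$ includes the diffusion generators and Schr\"odinger operators approximated in \cite{KNH}.

There are two difficulties. First, the terms of $\nabla g\cdot f$ may cancel, so a bound on the sum gives no bound on a single term. Second, a dense domain need not contain the polynomials or the kernel functions, so its members have to be constructed.

\section{Preliminaries}\label{sec:prelim}

Points of $\C^n$ are written $z=x+iy$, the dot product is bilinear, and $B(z,r)$ is a closed ball in $\C^n$. The letter $C$ denotes constants that may change from line to line and never depend on $z$.

\subsection{Analytic Translation Invariant Kernels}

For a width $\ell>0$, let
\[
K_\ell(x,x')=\int_{\R^n}e^{i(x-x')\cdot\xi/\ell}S(\xi)\,d\xi .
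\]

\begin{assumption}\label{ass:kernel}
The density $S$ is even, positive and integrable, and $1/S$ is locally bounded. There is an even convex function $V:\R^n\to[0,\infty)$ with $V(0)=0$ such that $V(\xi)\to\infty$ and $\log S(\xi)/V(\xi)\to-2$ as $|\xi|\to\infty$.
\end{assumption}

The RKHS $H_\ell$ of $K_\ell$ consists of the functions $g(x)=\int e^{ix\cdot\xi}\hat g(\xi)\,d\xi$ with
\[
\|g\|^2=\int\frac{|\hat g(\xi)|^2}{\ell^nS(\ell\xi)}\,d\xi<\infty .
\]
Let $w(y)=\sup_\xi\,(y\cdot\xi-V(\xi))$, and let $\Omega$ be the interior of $\{w<\infty\}$. Convexity gives $V(\xi)\ge c|\xi|-C$ for some $c>0$, so $\Omega$ is a convex neighborhood of $0$. The function $w$ is even, convex and nonnegative. It is continuous on $\Omega$, and $w(0)=0$. Define
\[
T_\ell=\R^n+i\ell\Omega,\qquad w_\ell(z)=w(y/\ell).
\]
The tubes $T_s$ with $s<\ell$ increase to $T_\ell$.

\begin{example}\label{ex:kernels}
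Every even, positive, integrable, log-concave $S$ satisfies Assumption \ref{ass:kernel}. For the Gaussian $K_\ell=\exp(-|x-x'|^2/2\ell^2)$, one has $V=|\xi|^2/4$, $T_\ell=\C^n$ and $w_\ell=|y|^2/\ell^2$. For the inverse multiquadric $K_\ell=(1+|x-x'|^2/\ell^2)^{-b}$ with $b>0$, the density is a multiple of $|\xi|^{b-n/2}$ times a modified Bessel function of the second kind \cite{Wendland}. Thus $V=|\xi|/2$ is admissible, $T_\ell=\{|y|<\ell/2\}$, and $w_\ell=0$ on $T_\ell$.
\end{example}

\begin{lemma}\label{lem:weights}
Let $0<s<\ell$.
\begin{enumerate}
\item[(i)] On $T_s$ one has $w_\ell\le(s/\ell)w_s$. For each $R>0$ there is a $C$ with $w_\ell+R|y|\le w_s+C$ on $T_s$.
\item[(ii)] There are $r\in(0,1]$ and $C$ such that, for every $z\in T_s$, the ball $B(z,r)$ lies in $T_\ell$ and $w_\ell\le w_s(z)+C$ on it.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality follows from convexity and $w(0)=0$. It gives $w_s-w_\ell\ge(1-s/\ell)w_s$. This implies the second, because $w(y)\ge R'|y|-\max_{|\xi|=R'}V(\xi)$ for every $R'>0$. For (ii), apply convexity to
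\[
\frac{y+\eta}{\ell}=\frac s\ell\cdot\frac ys+\Big(1-\frac s\ell\Big)\frac{\eta}{\ell-s},\qquad|\eta|\le r,
\]
with $r$ so small that the closed real ball of radius $r/(\ell-s)$ about $0$ lies in $\Omega$.
\end{proof}

Let $\Sc_\ell$ be the space of holomorphic functions $g$ on $T_\ell$ such that $|g(z)|\le C_d(1+|z|)^{-d}e^{w_\ell(z)}$ for every $d>0$.

\begin{lemma}\label{lem:spaces}
Let $0<s<\ell$.
\begin{enumerate}
\item[(i)] Each $g\in H_\ell$ extends holomorphically to $T_\ell$, and $|\partial^\beta g|\le C_\beta\|g\|e^{w_s}$ on $T_s$.
\item[(ii)] Let $\D$ be a dense subspace of $H_\ell$ and let $z_0\in T_\ell$. Any finite set of derivatives at $z_0$ can be prescribed arbitrarily by a member of $\D$.
\item[(iii)] If $g\in\Sc_\ell$, then $\hat g$ is continuous and $\int e^{2\epsilon|\xi|}|\hat g(\xi)|^2S(s\xi)^{-1}d\xi<\infty$ for some $\epsilon>0$. In particular, $\Sc_\ell\subset H_s$.
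\end{enumerate}
\end{lemma}

\begin{proof}
Since $V(s\xi)\le(s/\ell)V(\ell\xi)$ and $V$ grows at least linearly, Assumption \ref{ass:kernel} gives an $\epsilon>0$ with
\begin{equation}\label{eq:two}
\int e^{2\epsilon|\xi|+2V(s\xi)}S(\ell\xi)\,d\xi<\infty,\qquad
\int e^{2\epsilon|\xi|-2V(\ell\xi)}S(s\xi)^{-1}\,d\xi<\infty .
\end{equation}
For $z\in T_s$ one has $|e^{iz\cdot\xi}|\le e^{w_s(z)+V(s\xi)}$. Part (i) follows from the Cauchy--Schwarz inequality and the first integral.

The functionals $g\mapsto\partial^\beta g(z_0)$ are therefore continuous. A nontrivial finite combination of them has the form $\int p(\xi)e^{iz_0\cdot\xi}\hat g(\xi)\,d\xi$ with a polynomial $p\ne0$. It does not vanish for all $\hat g\in C_c^\infty$, so it does not annihilate $\D$. This proves (ii).

If $g\in\Sc_\ell$, shifting the contour in the Fourier integral gives $|\hat g(\xi)|\le Ce^{y\cdot\xi+w(y/\ell)}$ for all $y\in\ell\Omega$. By convex duality, the infimum of the exponent over $y\in\R^n$ is $-V(\ell\xi)$. The infimum over $\ell\Omega$ is the same, since $w(\eta)<\infty$ and $0<t<1$ imply $t\eta\in\Omega$ and $w(t\eta)\le w(\eta)$. Hence $|\hat g(\xi)|\le Ce^{-V(\ell\xi)}$, and (iii) follows from the second integral in \eqref{eq:two}.
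\end{proof}

Fix a nonzero smooth function supported in the unit ball of $\R^n$, and let $\omega$ be its Fourier transform. Then $\omega$ is entire and
\begin{equation}\label{eq:omega}
|\omega(z)|\le C_d(1+|z|)^{-d}e^{|y|}\qquad\text{for every }d>0.
\end{equation}

\subsection{Plurisubharmonic Functions}

If $a$ is holomorphic, then $v_a$ is nonnegative and plurisubharmonic (psh). Let $[u]_r(z)$ denote the mean of $u$ over $B(z,r)$. If $u\not\equiv-\infty$ is psh on a domain, then $[u]_r$ is finite and psh where it is defined, and $u\le[u]_r$. Two further results are needed.

\begin{lemma}[H\"ormander, Bombieri; {\cite[Section 4.4]{Hormander}}]\label{lem:HB}
If $u\not\equiv-\infty$ is psh on a convex open set $T\subset\C^n$, there is a holomorphic $G\not\equiv0$ on $T$ with $\int_T|G|^2e^{-2u}(1+|z|^2)^{-3n}<\infty$.
\end{lemma}

\begin{lemma}[Poletsky \cite{Poletsky}]\label{lem:Poletsky}
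Let $\psi$ be continuous on a domain $T\subset\C^n$. Let $u(z)$ be the infimum of $\frac1{2\pi}\int_0^{2\pi}\psi(\gamma(e^{it}))\,dt$ over all maps $\gamma$ into $T$ that are holomorphic near the closed unit disc and satisfy $\gamma(0)=z$. Then $u\le\psi$, and $u$ is psh or identically $-\infty$.
\end{lemma}

\section{Densely Defined Operators and the Critical Width}\label{sec:main}

A loop is said to lie in $T_\ell$ if it maps the closed unit disc into $T_\ell$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:kernel} hold, and let $a$ be the coefficient vector of the operators \eqref{eq:L}. Consider the following statements.
\begin{enumerate}
\item[$(D_\ell)$] The common domain of $L_1,\dots,L_M$ is dense in $H_\ell$.
\item[$(Q_\ell)$] The map $a$ extends holomorphically to $T_\ell$, and there is a nonzero $g\in H_\ell$ such that every component of $ga$ lies in $H_\ell$.
\item[$(P_\ell)$] The map $a$ extends holomorphically to $T_\ell$, and $u+v_a\le w_\ell$ on $T_\ell$ for some psh $u\not\equiv-\infty$.
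\item[$(O_\ell)$] The map $a$ extends holomorphically to $T_\ell$, and $\langle v_a-w_\ell\rangle_\gamma$ is bounded above over all loops $\gamma$ in $T_\ell$.
\end{enumerate}
If one of these holds at $\ell$, then all four hold at every $s\in(0,\ell)$. Consequently there is a number $\ell_*(a)\in[0,\infty]$ such that all four hold for $\ell<\ell_*(a)$ and all four fail for $\ell>\ell_*(a)$.
\end{theorem}

Condition $(Q_\ell)$ says that the coefficients are quotients with a common denominator, and it plays the role of the Smirnov condition in \cite{Sarason}. Condition $(O_\ell)$ involves no unknown function. Neither depends on which derivative a given coefficient multiplies.

\subsection{Necessity}

Cancellation is handled by a large Wronskian, almost all of whose rows can be replaced by derivatives of $Lg$. The algebra is set up first for one operator $L=\sum_{|\beta|\le m}a_\beta\partial^\beta$ with holomorphic coefficients.

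Let $I_k$ be the set of multi-indices of length at most $k$, and let $N_k=\binom{n+k}{n}$ be its cardinality. For $\nu\in I_k$, the Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\partial^\nu(Lg)=\sum_{\lambda\in I_{k+m}}c_{\nu,\lambda}\,\partial^\lambda g,\qquad
c_{\nu,\lambda}=\sum_{\substack{\kappa\le\nu,\ \alpha\in I_m\\ \kappa+\alpha=\lambda}}\binom\nu\kappa\partial^{\nu-\kappa}a_\alpha .
\end{equation}
For $\beta\in I_m$ define
\[
\Delta_\beta=\det\,(c_{\nu,\nu'+\beta})_{\nu,\nu'\in I_k}.
\]
This is a fixed homogeneous polynomial of degree $N_k$ in the quantities $\partial^\kappa a_\alpha$ with $|\kappa|\le k$.

\begin{lemma}\label{lem:minors}
Let $0<\delta\le1$ and $R>0$. Suppose that the $a_\beta$ are holomorphic near $B(z,\delta)$, and that $|\Delta_\beta|\le R^{N_k}$ on this ball for every $\beta\in I_m$. Then $|a_\beta(z)|\le CR$ for every $\beta$, where $C$ depends only on $n,m,k,\delta$.
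\end{lemma}

\begin{proof}
By homogeneity take $R=1$, and write $N=N_k$. Let $\prec$ be the lexicographic order on multi-indices. It is preserved by addition, and $\kappa\le\nu$ implies $\kappa\preceq\nu$.

Suppose that all the quantities $\partial^\kappa a_\alpha$ with $\alpha\succ\beta$ are set equal to zero. The remaining terms in \eqref{eq:leibniz} satisfy $\kappa+\alpha\preceq\nu+\beta$, with equality only for $\kappa=\nu$ and $\alpha=\beta$. The matrix defining $\Delta_\beta$ is then triangular, with all diagonal entries equal to $a_\beta$. Hence, in general,
\begin{equation}\label{eq:triangular}
\Delta_\beta=a_\beta^N+E_\beta,
\end{equation}
where each monomial of $E_\beta$ has degree $N$ and contains a factor $\partial^\kappa a_\alpha$ with $\alpha\succ\beta$.

List $I_m$ as $\beta_1\succ\dots\succ\beta_q$. Let $b(\rho)$ be the larger of $1$ and $\max_\beta\max_{B(z,\rho)}|a_\beta|$. Fix $\rho\ge0$ and $t>0$ with $\rho+qt\le\delta$, and put $b=b(\rho+qt)$. We claim that, for $i=1,\dots,q$,
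\[
|a_{\beta_j}|\le Ct^{-C}\,b^{\,1-N^{1-i}}\quad\text{on }B(z,\rho+(q-i)t)\text{ for all }j\le i.
\]
For $i=1$ this holds because $E_{\beta_1}=0$. Assume it for some $i<q$. On $B(z,\rho+(q-i-1)t)$, Cauchy's estimates bound the derivatives of order at most $k$ of $a_{\beta_1},\dots,a_{\beta_i}$ by $Ct^{-C}b^{1-N^{1-i}}$. They bound those of every coefficient by $Ct^{-k}b$. By \eqref{eq:triangular},
\[
|a_{\beta_{i+1}}|^N\le1+Ct^{-C}\,b^{\,N-N^{1-i}}
\]
on that ball. Taking $N$th roots proves the claim for $i+1$.

With $\eta=N^{1-q}\in(0,1]$, the case $i=q$ gives
\[
\log b(\rho)\le C\log(2/t)+(1-\eta)\log b(\rho+qt).
\]
Apply this successively with $\rho=\delta(1-2^{-j})$ and $t=\delta2^{-j-1}/q$ for $j=0,\dots,J-1$. The result is
\[
\log b(0)\le C\sum_{j=0}^{J-1}(j+1)(1-\eta)^j+(1-\eta)^J\log b(\delta).
\]
Since $b(\delta)$ is finite, letting $J\to\infty$ gives $b(0)\le C$.
\end{proof}

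\begin{proposition}\label{prop:necessity}
If $(D_\ell)$ holds, then $(P_s)$ holds for every $s<\ell$.
\end{proposition}

\begin{proof}
Let $\D$ be the common domain.

\emph{Step 1: extension.} This is the Cramer's rule argument of \cite{RRKJ}, carried out in the tube. Fix $L=L_j$ and $z_0\in T_\ell$. By Lemma \ref{lem:spaces}(ii) there are $g_\lambda\in\D$, $\lambda\in I_m$, such that $(\partial^\beta g_\lambda(z_0))_{\beta,\lambda\in I_m}$ is the identity matrix. On $X$ one has $\sum_\beta a_\beta\partial^\beta g_\lambda=h_\lambda$ with $h_\lambda\in H_\ell$. Cramer's rule gives functions $d$ and $d_\beta$, holomorphic on $T_\ell$, with $d(z_0)=1$ and $d\,a_\beta=d_\beta$ on $X$.

If $d'$ and $d_\beta'$ come from another base point, then $d'd_\beta=d\,d_\beta'$ on $X$, and hence on $T_\ell$. The quotients $d_\beta/d$ thus define one holomorphic function on $T_\ell$. Taking $z_0\in X$ shows that it agrees with $a_\beta$ on $X$. For $g\in\D$, the identity between $Lg$ and a member of $H_\ell$ now holds throughout $T_\ell$.

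\emph{Step 2: the Wronskian.} Choose $s<\ell_2<\ell_1<\ell$. Since $N_{k+m}/N_k\to1$ as $k\to\infty$, there are $k$ and $p>1$ with
\begin{equation}\label{eq:choice}
p\,N_{k+m}/N_k\le\ell_2/s .
\end{equation}
By Lemma \ref{lem:spaces}(ii) there are $g_1,\dots,g_{N_{k+m}}\in\D$ such that
\[
W=\det\,(\partial^\lambda g_i)_{\lambda\in I_{k+m},\ 1\le i\le N_{k+m}}
\]
is not identically zero. Fix $j$ and $\beta\in I_m$. For each $\nu\in I_k$, replace the row with index $\nu+\beta$ by the row $(\partial^\nu L_jg_i)_i$. By \eqref{eq:leibniz}, this multiplies the matrix on the left by a block triangular matrix whose diagonal blocks are $(c_{\nu,\nu'+\beta})$ and an identity. The new determinant is therefore $\Delta_{j,\beta}W$, where $\Delta_{j,\beta}$ is the determinant $\Delta_\beta$ for $L_j$.

All entries of the old and the new matrices are derivatives of members of $H_\ell$. By Lemma \ref{lem:spaces}(i), the nonnegative psh function $U=\log\max\{1,\max_{j,\beta}|\Delta_{j,\beta}|\}$ satisfies
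\begin{equation}\label{eq:UW}
U+\log|W|\le N_{k+m}w_{\ell_1}+C\qquad\text{on }T_{\ell_1}.
\end{equation}

\emph{Step 3: averaging.} Take $r$ from Lemma \ref{lem:weights}(ii) for $\ell_2<\ell_1$. Choose $\delta\in(0,r)$ with $(r/(r-\delta))^{2n}\le p$. Let $z\in T_{\ell_2}$. For $\zeta\in B(z,\delta)$, the nonnegativity of $U$ gives
\[
U(\zeta)\le[U]_{r-\delta}(\zeta)\le p\,[U]_r(z).
\]
Lemma \ref{lem:minors}, with $R=\exp(p[U]_r(z)/N_k)\ge1$, yields $v_a(z)\le p[U]_r(z)/N_k+C$. Averaging \eqref{eq:UW} over $B(z,r)$ now gives
\[
\frac p{N_k}[\log|W|]_r+v_a\le\frac{pN_{k+m}}{N_k}\,w_{\ell_2}+C\le w_s+C\qquad\text{on }T_s,
\]
where the last step uses \eqref{eq:choice} and Lemma \ref{lem:weights}(i). The first term is finite and psh, so $(P_s)$ holds.
\end{proof}

\subsection{Sufficiency}

The converse constructs one function that is small, together with all its derivatives, wherever $a$ is large. The derivatives of its modulations then span a dense subspace of the domain.

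\begin{proposition}\label{prop:sufficiency}
If $(P_\ell)$ holds, then $(Q_s)$ and $(D_s)$ hold for every $s<\ell$.
\end{proposition}

\begin{proof}
Choose $\ell>\ell_1>\dots>\ell_5>s$, and put $p=\ell/\ell_1>1$ and $v=v_a$. By Lemma \ref{lem:weights}(i), $pu+pv\le w_{\ell_1}$ on $T_{\ell_1}$. Lemma \ref{lem:HB}, applied to $pu$, gives a holomorphic $G\not\equiv0$ with
\[
\int_{T_{\ell_1}}|G|^2e^{2pv}e^{-2w_{\ell_1}}(1+|z|^2)^{-3n}<\infty .
\]
The function $|G|^2e^{2pv}$ is psh. The mean value inequality and Lemma \ref{lem:weights}(ii) give $|G|e^{pv}\le C(1+|z|)^{3n}e^{w_{\ell_2}}$ on $T_{\ell_2}$. Set $g=\omega G\not\equiv0$. By \eqref{eq:omega} and Lemma \ref{lem:weights}(i),
\[
|g|e^{pv}\le C_d(1+|z|)^{-d}e^{w_{\ell_3}}\qquad\text{on }T_{\ell_3},\text{ for every }d>0.
\]

The excess $p>1$ allows this bound to pass to derivatives. Take $r$ from Lemma \ref{lem:weights}(ii) for $\ell_4<\ell_3$. Choose $\delta\in(0,r/2)$ with $p\,((r-2\delta)/(r-\delta))^{2n}\ge1$. For $z\in T_{\ell_4}$, the function $\log|g|+pv$ is bounded on $B(z,r)$ by
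\[
\Lambda=w_{\ell_4}(z)-d\log(1+|z|)+C_d .
\]
If $\zeta\in B(z,\delta)$, then $B(z,r-2\delta)\subset B(\zeta,r-\delta)\subset B(z,r)$. Since $v$ is nonnegative and psh,
\[
\log|g(\zeta)|\le\Lambda-p\,[v]_{r-\delta}(\zeta)\le\Lambda-[v]_{r-2\delta}(z)\le\Lambda-v(z).
\]
Cauchy's estimates on $B(z,\delta)$ therefore give
\[
|\partial^\beta g(z)|\,e^{v(z)}\le C_{\beta,d}(1+|z|)^{-d}e^{w_{\ell_4}(z)}.
\]
Thus $\partial^\beta g$ and all components of $a\,\partial^\beta g$ lie in $\Sc_{\ell_4}\subset H_s$, for every $\beta$. The case $\beta=0$ is $(Q_s)$.

For $b\in\R^n$ and a multi-index $\nu$, let $g_{b,\nu}=\partial^\nu(e^{ib\cdot z}g)$. By Lemma \ref{lem:weights}(i), multiplication by $e^{ib\cdot z}$ maps $\Sc_{\ell_4}$ into $\Sc_{\ell_5}$. Hence $g_{b,\nu}$ and every $L_jg_{b,\nu}$ lie in $\Sc_{\ell_5}\subset H_s$, so $g_{b,\nu}$ belongs to the common domain in $H_s$.

Suppose that $h\in H_s$ is orthogonal to all the $g_{b,\nu}$. Then all moments of
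\[
\psi_b(\xi)=\hat g(\xi-b)\,\overline{\hat h(\xi)}\,S(s\xi)^{-1}
\]
vanish. By Lemma \ref{lem:spaces}(iii) and the Cauchy--Schwarz inequality, $e^{\epsilon|\xi|}\psi_b$ is integrable for some $\epsilon>0$. The Fourier transform of $\psi_b$ is thus holomorphic in a tube and has zero Taylor series at $0$. So $\psi_b=0$ almost everywhere. Since $\hat g$ has no zeros in some open ball and $b$ is arbitrary, $\hat h=0$ almost everywhere. This proves $(D_s)$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s<t<\ell$. Each of the four statements at $\ell$ implies $(P_t)$. For $(D_\ell)$ this is Proposition \ref{prop:necessity}, and for $(P_\ell)$ it follows from $w_\ell\le w_t$. Under $(Q_\ell)$, Lemma \ref{lem:spaces}(i) gives $|g|e^{v_a}\le Ce^{w_t}$ on $T_t$, so $u=\log|g|-\log C$ serves. Under $(O_\ell)$, apply Lemma \ref{lem:Poletsky} to $\psi=w_\ell-v_a$. The resulting function has $u(0)>-\infty$, which gives $(P_\ell)$.

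Conversely, $(P_t)$ implies $(P_s)$, and it implies $(Q_s)$ and $(D_s)$ by Proposition \ref{prop:sufficiency}. Finally, take $r$ from Lemma \ref{lem:weights}(ii) for $s<t$. Then $[u]_r+v_a\le[u+v_a]_r\le w_s+C$ on $T_s$. For every loop $\gamma$ in $T_s$,
\[
\langle v_a-w_s\rangle_\gamma\le C-\langle[u]_r\rangle_\gamma\le C-[u]_r(0)<\infty ,
\]
which is $(O_s)$.
\end{proof}

\begin{remark}\label{rem:log}
Polynomial factors do not affect $\ell_*$. Suppose that $(P_\ell)$ holds with $w_\ell+C\log(2+|z|)$ in place of $w_\ell$. By \eqref{eq:omega} and Lemma \ref{lem:weights}(i), a function of the form $u+\log|\omega|-C'$ verifies $(P_s)$ for each $s<\ell$. Hence $\ell_*(a)\ge\ell$.
\end{remark}

\begin{remark}\label{rem:thin}
Suppose that $\ell>\ell_*(a)$ and that $a$ is holomorphic on $T_\ell$. Then the whole common domain satisfies one nontrivial homogeneous linear differential equation with holomorphic coefficients. Indeed, take $s\in(\ell_*(a),\ell)$. Steps 2 and 3 of Proposition \ref{prop:necessity} use density only to obtain $W\not\equiv0$, so every such Wronskian must vanish. The vectors $(\partial^\lambda g)_{\lambda\in I_{k+m}}$, with $g$ in the domain, then span a proper subspace over the field of quotients of holomorphic functions. Clearing denominators in a linear relation gives the equation. For $n=1$ the domain is therefore finite dimensional.
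\end{remark}

\begin{example}\label{ex:imq}
For the inverse multiquadrics, $\ell_*(a)\ge\ell$ whenever $a$ is holomorphic and of polynomial growth on $\{|y|<\ell/2\}$. In one dimension, $f(x)=1/(1+x^2)$ thus has $\ell_*=2$, and $f(x)=\tanh x$ has $\ell_*=\pi$.
\end{example}

\section{Gaussian and Exponential Dot Product Kernels}\label{sec:gauss}

Define $\tau(a)$ by \eqref{eq:tau}, with $\tau(a)=\infty$ if $a$ has no entire extension. For entire $a$, let $\type(a)=\limsup_{|z|\to\infty}v_a(z)/|z|^2$.

\begin{theorem}\label{thm:gauss}
Over the RKHS of $K_E(x,x')=\exp(\mu\,x\cdot x')$, the common domain of the operators \eqref{eq:L} is dense if $\mu>\tau(a)$ and is not dense if $\mu<\tau(a)$. Over the RKHS of $K_G(x,x')=\exp(-|x-x'|^2/\mu)$, it is dense if $\mu<2/\tau(a)$ and is not dense if $\mu>2/\tau(a)$. For entire $a$,
\begin{equation}\label{eq:type}
\tfrac12\type(a)\le\tau(a)\le2\type(a).
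\end{equation}
In particular, for either kernel the domain is dense for some $\mu$ if and only if $a$ extends to an entire map with $\type(a)<\infty$. It is dense for every $\mu$ if and only if $a$ extends to an entire map with $\type(a)=0$.
\end{theorem}

\begin{proof}
Let $a$ be entire. The upper bound in \eqref{eq:type} follows by averaging $v_a\le(\type(a)+\epsilon)|z|^2+C_\epsilon$ along loops. For the lower bound, fix $r\in(0,1)$. For $z_0\in\C^n$ consider the loop
\[
\gamma(\zeta)=\frac{(1-r^2)\zeta}{r(1-r\zeta)}\,z_0,\qquad\text{for which}\qquad\gamma(r)=z_0,\quad\langle|z|^2\rangle_\gamma=\frac{1-r^2}{r^2}|z_0|^2 .
\]
Since $v_a\circ\gamma$ is nonnegative and subharmonic, $v_a(z_0)\le\frac{1+r}{1-r}\langle v_a\rangle_\gamma$. Letting $|z_0|\to\infty$ gives $2\type(a)\le(1+r)^2r^{-2}\tau(a)$. Now let $r\to1$.

Next take the Gaussian family of Example \ref{ex:kernels}. One has $2|y|^2=|z|^2-\re(z\cdot z)$, and $\langle z\cdot z\rangle_\gamma=0$ for every loop. Thus $(O_\ell)$ says that $a$ is entire and
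\[
\langle\log(1+|a|^2)\rangle_\gamma\le\ell^{-2}\langle|z|^2\rangle_\gamma+C\qquad\text{for all loops }\gamma .
\]
This implies $\tau(a)\le\ell^{-2}$. Conversely, suppose that $\tau(a)<\ell^{-2}$. The inequality then holds whenever $\langle|z|^2\rangle_\gamma$ is large. It holds for the remaining loops as well, because \eqref{eq:type} gives $v_a\le C(1+|z|^2)$. Therefore
\begin{equation}\label{eq:ltau}
\ell_*(a)=\tau(a)^{-1/2}.
\end{equation}
Since $K_G=K_\ell$ with $\mu=2\ell^2$, the assertion for $K_G$ follows from Theorem \ref{thm:main}.

For $K_E$, put $\ell=\mu^{-1/2}$. Then $K_E(x,x')=e^{\mu x\cdot x/2}K_\ell(x,x')e^{\mu x'\cdot x'/2}$, so multiplication by $e^{\mu x\cdot x/2}$ is a unitary map from $H_\ell$ onto the RKHS of $K_E$. It pulls $L_j$ back to $\sum_\beta a_{j,\beta}(\partial+\mu x)^\beta$. The coefficients $\tilde a$ of these operators are combinations of the components of $a$ with polynomial weights, and conversely. So $\tilde a$ is entire exactly when $a$ is, and in that case $|v_a-v_{\tilde a}|\le C\log(2+|z|)$. Remark \ref{rem:log} gives $\ell_*(\tilde a)=\ell_*(a)$, and Theorem \ref{thm:main} applies.
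\end{proof}

Fields built from polynomials, and from exponentials, sines and cosines of linear forms, by sums and products have $\tau=0$. They are densely defined for both kernels at every width. A rational field that is not a polynomial has $\tau=\infty$, as does $\tanh x$, however small the workspace $X$ may be. The next proposition computes intermediate values.

\begin{proposition}\label{prop:quadratic}
Let $f(x)=\sum_{j=1}^Jp_j(x)\exp(x\cdot Q_jx+b_j\cdot x)$. Here the $p_j$ are nonzero polynomial vector fields, the $Q_j$ are real symmetric matrices, $b_j\in\R^n$, and the pairs $(Q_j,b_j)$ are distinct. Put $Q_0=0$. Then, for every real symmetric $Q$,
\[
\max_{0\le i,j\le J}\|Q_i-Q_j\|\le\tau(f)\le2\max_{0\le j\le J}\|Q_j-Q\|,
\]
where $\|\cdot\|$ is the operator norm. The first inequality is an equality if the $Q_j$ commute or are all negative semidefinite.
\end{proposition}

\begin{proof}
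One has $v_f(z)\le\max_{0\le j\le J}\re(z\cdot Q_jz)+C(1+|z|)$, and $\langle z\cdot Qz\rangle_\gamma=0$ for every loop. Subtracting $\re(z\cdot Qz)$ and averaging gives the upper bound.

Let $\mu>\tau(f)$. By \eqref{eq:ltau}, $(Q_\ell)$ holds for the Gaussian family with some $\ell>\mu^{-1/2}$. Multiply the denominator in $(Q_\ell)$ by $e^{\mu z\cdot z/2}$. By Lemma \ref{lem:spaces}(i), the result is an entire $g\not\equiv0$ with $|g|(1+|f|)\le Ce^{\mu|z|^2/2}$.

For a dense set of real unit vectors $\mathbf e$, none of the functions $g(\zeta\mathbf e)$ and $p_j(\zeta\mathbf e)$ of $\zeta\in\C$ vanishes identically, and the pairs $(\mathbf e\cdot Q_j\mathbf e,\,b_j\cdot\mathbf e)$, $1\le j\le J$, are distinct. Fix such a vector and put $\alpha_j=\mathbf e\cdot Q_j\mathbf e$. On a ray $\zeta=te^{i\theta}$ with $\cos\theta\cos2\theta\ne0$, the real parts of the exponents in $f(\zeta\mathbf e)$ are distinct polynomials in $t$ without constant term. One term of $f$ therefore dominates as $t\to\infty$. Hence the indicator $h(\theta)=\limsup_{t\to\infty}t^{-2}\log|g(te^{i\theta}\mathbf e)|$ satisfies
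\[
h(\theta)\le\frac\mu2-\max_{0\le j\le J}(\alpha_j\cos2\theta).
\]
For a nonzero entire function bounded by $Ce^{C|\zeta|^2}$, one has $h(\theta)+h(\theta-\pi/2)\ge0$ \cite[Chapter I]{Levin}. Letting $\theta\uparrow\pi/2$ gives $\mu\ge\max_j\alpha_j-\min_j\alpha_j$. Taking the supremum over $\mathbf e$ proves the lower bound.

If the $Q_j$ commute, diagonalize them simultaneously, and let each diagonal entry of $Q$ be the midpoint of the range of the corresponding entries of $Q_0,\dots,Q_J$. If they are negative semidefinite, take $Q=-\frac12\max_j\|Q_j\|\,I$. In both cases the two bounds agree.
\end{proof}

\begin{example}
A nonzero Gaussian network $f(x)=\sum_jc_j\exp(-|x-x_j|^2/\mu_0)$, with finitely many terms and $c_j\in\R^n$, has $\tau(f)=1/\mu_0$. Over the RKHS of $K_G$, its Liouville operator is densely defined for $\mu<2\mu_0$ and is not densely defined for $\mu>2\mu_0$.
\end{example}

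\begin{example}\label{ex:sum}
Let $Y_\pm(x)=(e^{\pm cx_1^2},0,\dots,0)$ with $c>0$. Then $\tau(Y_\pm)=c$ and $\tau(Y_++Y_-)=2c$. Take $K_E$ with $c<\mu<2c$, or $K_G$ with $1/c<\mu<2/c$. Then $A_{Y_+}$ and $A_{Y_-}$ are densely defined, and $A_{Y_++Y_-}$ is not. Since $c$ is arbitrary, the set of symbols of densely defined Liouville operators is not a vector space for any $\mu$, for either kernel.
\end{example}

\section{Common Domains for Parameterized Models}\label{sec:common}

The identification routine of \cite{RRKJ} searches among the models $f_\theta=\sum_{i=1}^M\theta_iY_i$ with $\theta\in\R^M$. Its error analysis assumes that $A_{Y_1},\dots,A_{Y_M}$ have a common dense domain. By Example \ref{ex:sum}, this cannot be checked one basis function at a time. It can be checked on a single randomly chosen model.

\begin{theorem}\label{thm:generic}
Let Assumption \ref{ass:kernel} hold, and let $Y=(Y_1,\dots,Y_M)$ be vector fields on $X$. Then $\ell_*(f_\theta)\ge\ell_*(Y)$ for every $\theta$, with equality for almost every $\theta$. Thus the common domain of the $A_{Y_i}$ is dense in $H_\ell$ for $\ell<\ell_*(Y)$, while for $\ell>\ell_*(Y)$ almost no $A_{f_\theta}$ is densely defined. Likewise, $\tau(f_\theta)=\tau(Y)$ for almost every $\theta$.
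\end{theorem}

\begin{proof}
The inequality follows from $v_{f_\theta}\le v_Y+C_\theta$. For the equality, it suffices to show that $\ell_*(Y)\ge\ell$ whenever $\Theta=\{\theta:\ell_*(f_\theta)>\ell\}$ is not a null set. Such a set spans $\R^M$, so $Y$ extends holomorphically to $T_\ell$.

Put $\rho_\theta=\exp(v_Y-v_{f_\theta})$. Fix $z\in T_\ell$ with $Y(z)\ne0$. The real and imaginary parts of the components of $f_\theta(z)$ are $2n$ real linear forms in $\theta$, and one of them has norm at least $|Y(z)|/\sqrt{2n}$. Hence $\rho_\theta(z)\le1+\sqrt{2n}/|\mathbf e\cdot\theta|$ for some unit vector $\mathbf e$ depending on $z$. If $Y(z)=0$, then $\rho_\theta(z)=1$. So the integral of $\rho_\theta(z)^{1/2}$ over any fixed ball of parameters is bounded uniformly in $z$. By Tonelli's theorem,
\[
\int_{T_\ell}\rho_\theta(z)^{1/2}(1+|z|)^{-2n-1}<\infty
\]
for almost every $\theta$. Choose such a $\theta$ in $\Theta$, and let $u$ verify $(P_\ell)$ for $f_\theta$.

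Let $s<\ell$, and take $r$ from Lemma \ref{lem:weights}(ii). Jensen's inequality gives $[\log\rho_\theta]_r\le2\log[\rho_\theta^{1/2}]_r\le C\log(2+|z|)$ on $T_s$. Consequently
\[
[u]_r+v_Y\le[u+v_{f_\theta}]_r+[\log\rho_\theta]_r\le w_s+C\log(2+|z|)\qquad\text{on }T_s .
\]
By Remark \ref{rem:log}, $\ell_*(Y)\ge s$. Let $s\uparrow\ell$. The remaining assertions follow from Theorem \ref{thm:main} and \eqref{eq:ltau}.
\end{proof}

\section{Behavior at the Critical Width}\label{sec:endpoint}

Away from the critical width, density depends on a holomorphic field only through $|f|$. At that width it can also depend on the complex trajectories.

\begin{theorem}\label{thm:endpoint}
There is an entire function $\varphi$, real on $\R$, with the following property. Let
\[
f(x)=\varphi(x_3)\,(\sin x_3,\ \cos x_3,\ 0),\qquad\tilde f(x)=\varphi(x_3)\,(\sin x_3,\ 0,\ \cos x_3).
\]
Over the RKHS of $\exp(\pi\,x\cdot x')$ on $\R^3$, the operator $A_f$ is densely defined and $A_{\tilde f}$ is not. Moreover, $|f|=|\tilde f|$ on $\C^3$ and $\tau(f)=\tau(\tilde f)=\pi$.
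\end{theorem}

\begin{proof}
The RKHS is the Fock space $F$ of entire functions with $\int_{\C^3}|g|^2e^{-\pi|z|^2}<\infty$. Polynomials are dense in $F$, and $|g(z)|\le\|g\|e^{\pi|z|^2/2}$ for $g\in F$.

\emph{The function $\varphi$.} As in the examples of \cite{RW}, we divide a function of critical growth by some of its zeros. Let $\sigma$ be the Weierstrass sigma function of $\Z+i\Z$, and let $d(\zeta)$ be the distance from $\zeta$ to this lattice. Then $|\sigma(\zeta)|$ is comparable to $d(\zeta)e^{\pi|\zeta|^2/2}$ \cite[Chapter 1]{Zhu}. Put
\[
\varphi=\sigma/\Pi,\qquad\Pi(\zeta)=\prod_{j\ge1}(1-2^{-j}\zeta).
\]
One has $\log|\Pi(\zeta)|\le C\log^2(2+|\zeta|)$. For a lower bound, let $2^J\le|\zeta|<2^{J+1}$ with $J\ge3$. In modulus, the factors with $j<J$ have product at least $2^{(J-1)(J-2)/2}$. Those with $j=J,J+1$ have product at least $2^{-J-2}d(\zeta)$, and the product of the rest is bounded below. Hence $|\varphi(\zeta)|e^{-\pi|\zeta|^2/2}$ decays faster than every power of $|\zeta|$. Two facts follow.
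\begin{enumerate}
\item[(a)] For every polynomial $h$, the function $\varphi(z_3)h(z)$ lies in $F$.
\item[(b)] If $h$ is entire and $\varphi(z_3)h(z)\in F$, then $\log|h(z)|\le C\log^2(2+|z_3|)$, uniformly for $(z_1,z_2)$ in a compact set.
\end{enumerate}
In (b), the bound is immediate where $d(z_3)\ge1/4$, and the maximum principle gives it elsewhere.

\emph{The field $f$.} Let $Z=\sin z_3\,\partial_1+\cos z_3\,\partial_2$ and $\xi(z)=z_1\sin z_3+z_2\cos z_3$, so that $Z\xi=1$. For a polynomial $h$ define
\[
\mathcal Ih(z)=\int_0^{\xi(z)}h(z_1-t\sin z_3,\ z_2-t\cos z_3,\ z_3)\,dt .
\]
This is a polynomial in $z$, $\sin z_3$ and $\cos z_3$, and $Z\mathcal Ih=h$. Let $s_j$ and $c_j$ be the Taylor polynomials of degree $j$ of $\sin z_3$ and $\cos z_3$. Given a polynomial $p$, set
\[
g_j=p+(s_j-\sin z_3)\,\mathcal I\partial_1p+(c_j-\cos z_3)\,\mathcal I\partial_2p .
\]
Then $Zg_j=s_j\partial_1p+c_j\partial_2p$ is a polynomial. Also $|g_j|\le Ce^{C|z|}$ uniformly in $j$. By (a), $g_j\in\D(A_f)$, and dominated convergence gives $g_j\to p$ in $F$. So $\D(A_f)$ is dense.

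\emph{The field $\tilde f$.} Let $\tilde Z=\sin z_3\,\partial_1+\cos z_3\,\partial_3$. Choose a smooth closed curve $\zeta(t)$ in $\C$ that avoids the zeros of the cosine. Let its winding number be $1$ about $\pi/2$, $-1$ about $-\pi/2$, and $0$ about the other zeros. All residues of the tangent equal $-1$, so $\oint\tan\zeta\,d\zeta=0$. Hence $\eta(t)=\int_0^t\tan\zeta\,d\zeta$ is a closed curve too. For $g\in F$ define the entire function
\[
\Lambda_g(c)=\oint(\tilde Zg)(\eta,0,\zeta+c)\,\frac{d\zeta}{\cos\zeta},\qquad c\in\C.
\]
For $c\in2\pi\Z$, the integrand is the differential of $g(\eta,0,\zeta+c)$, so $\Lambda_g(c)=0$. If $g\in\D(A_{\tilde f})$, then (b) gives $\log|\Lambda_g(c)|\le C\log^2(2+|c|)$. By Jensen's formula, a function of this growth that vanishes on $2\pi\Z$ is zero. The continuous functional $g\mapsto\Lambda_g(\pi/2)$ therefore annihilates $\D(A_{\tilde f})$. At $g=z_3^2$ its value is
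\[
-2\oint(\zeta+\pi/2)\tan\zeta\,d\zeta=4\pi^2i\ne0 .
\]
So $\D(A_{\tilde f})$ is not dense.

Clearly $|f|=|\tilde f|$, and hence $\tau(f)=\tau(\tilde f)$. By Theorem \ref{thm:gauss}, the common value is both at most $\pi$ and at least $\pi$.
\end{proof}

\section{Kernels of Finite Smoothness}\label{sec:sobolev}

The RKHSs of Mat\'ern and Wendland kernels on $\R^n$ are Sobolev spaces $W^{s,2}(\R^n)$, up to equivalent norms and regardless of the width \cite{Wendland}. Assume that $s>n/2+1$, so that their members are continuously differentiable.

The following facts are taken from \cite[Section 2 and Theorem 4.4]{BV}. The $C^1$ diffeomorphisms $G$ of $\R^n$ with $G-\mathrm{id}\in W^{s,2}$ form a topological group $\mathcal G$. Composition with a member of $\mathcal G$ is bounded on $W^{s,2}$. The flow of a $W^{s,2}$ vector field is a continuous curve in $\mathcal G$.

\begin{theorem}\label{thm:sobolev}
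Let $s>n/2+1$, and let $f:\R^n\to\R^n$ be locally Lipschitz with local flow $\Phi_t$. The following are equivalent.
\begin{enumerate}
\item[(i)] The operator $A_f$ is densely defined over $W^{s,2}(\R^n)$.
\item[(ii)] For each $x_0$ there are an open ball $U\ni x_0$ and a $T>0$ with $\sup_{0\le t\le T}\|\Phi_t\|_{W^{s,2}(U)}<\infty$.
\item[(iii)] For each $x_0$ there are an open ball $U\ni x_0$ and a map $G_0\in W^{s,2}(U;\R^n)$ such that $DG_0(x_0)$ is invertible and $DG_0\,f\in W^{s,2}(U;\R^n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), the continuous map $g\mapsto\nabla g(x_0)$ sends $\D(A_f)$ onto $\R^n$. Taking $n$ members of the domain with independent gradients at $x_0$ as the components of $G_0$ gives (iii).

Assume (ii). The embedding $W^{s,2}(U)\subset C^1(\overline U)$ is compact, so $t\mapsto\Phi_t$ is continuous into $C^1(\overline U)$. Following \cite{Hart}, set $G_0=\frac1T\int_0^T\Phi_t\,dt$. The Riemann sums are bounded in $W^{s,2}(U)$, so $G_0$ lies in that space. For small $T$ the matrix $DG_0(x_0)$ is close to the identity. Differentiating $G_0(\Phi_t(x))$ at $t=0$ gives $DG_0\,f=(\Phi_T-\mathrm{id})/T$. This proves (iii).

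Assume (iii). After composing $G_0$ with an affine map, we may suppose that $G_0(x_0)=x_0$ and $DG_0(x_0)=I$. Let $\chi\in C_c^\infty(\R^n)$ equal $1$ near $0$, and put
\[
G(x)=x+\chi\big((x-x_0)/\rho\big)\,(G_0(x)-x).
\]
For small $\rho$ one has $\|DG-I\|\le1/2$ everywhere, so $G\in\mathcal G$. Cutting off $DG_0\,f$ and composing with $G^{-1}$ gives a field $f_1\in W^{s,2}(\R^n;\R^n)$ with $DG\,f=f_1\circ G$ on an open ball $U'\ni x_0$. If $\Psi_t$ is the flow of $f_1$, then $\Phi_t=G^{-1}\circ\Psi_t\circ G$ near $x_0$ for small $t$. This proves (ii).

Moreover, for $\psi\in C_c^\infty(G(U'))$ one has $A_f(\psi\circ G)=(\nabla\psi\cdot f_1)\circ G\in W^{s,2}$. Given $g\in C_c^\infty(U')$, the mollifications of $g\circ G^{-1}$ are such functions $\psi$, and their compositions with $G$ converge to $g$ in $W^{s,2}$. Hence the closure of $\D(A_f)$ contains $C_c^\infty(U')$. By a partition of unity it contains $C_c^\infty(\R^n)$, which proves (i).
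\end{proof}

For example, when $n=1$, every nonvanishing locally Lipschitz $f\in W^{s-1,2}_{\rm loc}$ satisfies (iii) with $G_0=\int dx/f$. The symbol can thus have one derivative fewer than the space.

\section{Discussion}\label{sec:discussion}

The results give a rule for choosing a kernel. The Gaussian and exponential dot product kernels admit exactly the entire fields of at most Gaussian growth, for suitable widths. Saturating nonlinearities such as $\tanh x$ and $1/(1+x^2)$ are excluded at every width, but they are admitted by sufficiently narrow inverse multiquadrics. Sobolev kernels of order $s>n/2+1$ admit every smooth field.

By Example \ref{ex:sum}, the bilinear form that \cite{RRKJ} places on symbols should be considered on a linear subspace of the densely defined symbols. For $K_E$ and $K_G$, the fields with $\tau=0$ form such a subspace at every width. The span of a dictionary $Y$ is another, for widths on the dense side of the threshold given by $\tau(Y)$. The negative results concern the operator $A_f$ and its adjoint. The integral constraints in the algorithm of \cite{RRKJ} follow from the chain rule and remain valid without density.

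Two limitations remain. First, density at the critical width is not characterized here. Theorem \ref{thm:endpoint} shows, for $K_E$ in three dimensions, that such a characterization must use more than $|f|$. Second, Assumption \ref{ass:kernel} excludes some analytic kernels, including band-limited ones.

\section{Conclusion}

For the kernels of Assumption \ref{ass:kernel} and for the exponential dot product kernel, the densely defined Liouville operators have been characterized in every dimension, apart from at most one width for each field. The condition is that the field extend holomorphically and that its components have a common denominator in the space. It can be tested by occupation averages along analytic loops, and it applies unchanged to linear differential operators of any order. For Sobolev kernels of order greater than $n/2+1$ and locally Lipschitz fields, the corresponding condition is Sobolev regularity of the local flow.

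\begin{thebibliography}{99}

\bibitem{BV} M.~Bruveris and F.-X.~Vialard, \emph{On completeness of groups of diffeomorphisms}, J. Eur. Math. Soc., 19 (2017); arXiv:1403.2089.

\bibitem{Cartan} H.~Cartan, \emph{Sur les z\'eros des combinaisons lin\'eaires de $p$ fonctions holomorphes donn\'ees}, Mathematica (Cluj), 7 (1933), pp.~5--31.

\bibitem{HP} P.~V.~Hai and M.~Putinar, \emph{Complex symmetric differential operators on Fock space}, arXiv:1803.04890.

\bibitem{Hart} D.~Hart, \emph{On the smoothness of generators}, Topology, 22 (1983), pp.~357--363.

\bibitem{Hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{IHIK} I.~Ishikawa, Y.~Hashimoto, M.~Ikeda, and Y.~Kawahara, \emph{Koopman operators with intrinsic observables in rigged reproducing kernel Hilbert spaces}, arXiv:2403.02524.

\bibitem{JM} M.~T.~Jury and R.~T.~W.~Martin, \emph{Unbounded multipliers of complete Pick spaces}, arXiv:2108.04383.

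\bibitem{Khabibullin} B.~N.~Khabibullin, \emph{The representation of a meromorphic function as the quotient of entire functions and Paley problem in $\C^n$: survey of some results}, Mat. Fiz. Anal. Geom., 9 (2002), pp.~146--167.

\bibitem{KNH} S.~Klus, F.~N\"uske, and B.~Hamzi, \emph{Kernel-based approximation of the Koopman generator and Schr\"odinger operator}, arXiv:2005.13231.

\bibitem{Levin} B.~Ya.~Levin, \emph{Distribution of Zeros of Entire Functions}, revised ed., American Mathematical Society, 1980.

\bibitem{Poletsky} E.~A.~Poletsky, \emph{Plurisubharmonic functions as solutions of variational problems}, Proc. Sympos. Pure Math., 52, Part 1 (1991), pp.~163--171.

\bibitem{RW} R.~Rochberg and N.~Weaver, \emph{Noncommutative complex analysis and Bargmann--Segal multipliers}, arXiv:math/9908025.

\bibitem{Rosenfeld} J.~A.~Rosenfeld, \emph{Densely defined multiplication on the Sobolev space}, arXiv:1306.2662.

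\bibitem{DMD} J.~A.~Rosenfeld, R.~Kamalapurkar, L.~F.~Gruss, and T.~T.~Johnson, \emph{Dynamic mode decomposition for continuous time systems with the Liouville operator}, J. Nonlinear Sci., 32 (2022).

\bibitem{RRKJ} J.~A.~Rosenfeld, B.~Russo, R.~Kamalapurkar, and T.~T.~Johnson, \emph{The occupation kernel method for nonlinear system identification}, arXiv:1909.11792.

\bibitem{RR} B.~P.~Russo and J.~A.~Rosenfeld, \emph{Liouville operators over the Hardy space}, arXiv:2103.09261.

\bibitem{Sarason} D.~Sarason, \emph{Unbounded Toeplitz operators}, Integral Equations Operator Theory, 61 (2008), pp.~281--298.

\bibitem{Wendland} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\bibitem{Zhu} K.~Zhu, \emph{Analysis on Fock Spaces}, Springer, 2012.

\end{thebibliography}

\end{document}
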